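# Spontaneous and Prompted Memorization in a Minimal Masked Diffusion Language Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative model may complete a training example when shown a large part of it, and yet never produce that example on its own. For the linear score model, a solvable masked diffusion model introduced by Elgorni and Lucibello, the existing theory concerns completion. We determine when the trained model copies its data from a fully masked sequence or from a short prompt.

For $M$ random binary patterns of length $L$, with $M\to\infty$ and $M=L^{o(1)}$, we prove that generation from scratch has a sharp transition at $M_c=\frac43\log L\,\log\log L$. Below it, a sample agrees with one training pattern, up to a global sign, on all but a vanishing fraction of its tokens. Above it, a sample is a blend of many patterns and has vanishing overlap with each. In this second phase, the prompt length needed to extract a pattern has a sharp threshold, equal to $\frac{\sqrt{3\pi}}4\,M/\sqrt{\log L}$ for greedy decoding.

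Decoding in $L^\eta$ parallel rounds multiplies $M_c$ by $\eta$, so the same weights can copy or not depending on the sampler. The results are rigorous and concern the exact minimizer of the masked cross-entropy.

## 1. Introduction

Masked diffusion language models (MDLMs) learn to predict hidden tokens from visible ones, and generate by filling in a blank sequence (Austin et al., 2021; Sahoo et al., 2024). Like other generative models, they can reproduce training data. What matters for privacy is whether they do so for a user who knows little or nothing about those data (Carlini et al., 2021).

Elgorni and Lucibello (2026) observed that an MDLM trained on few images reproduces them both from a partial cue and from scratch. They introduced the linear score model (LSM) and analyzed the first effect with the replica method, for cues containing a positive fraction of a pattern. Their analysis gives perfect completion for up to order $L/\log L$ patterns. It does not decide the second effect, because zero overlap is a fixed point of their dynamical equations. Pham et al. (2026) point out the same gap in their experiments: stability near a training sequence does not determine the probability of reaching it from noise.

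We close this gap for the LSM. Its capacity for spontaneous copying is $\frac43\log L\log\log L$, almost exponentially smaller than its capacity for completion. This threshold and the minimal prompt length both follow from one theorem.

Earlier theory of memorization in generated samples mostly concerns continuous diffusion, with the exact empirical score (Biroli et al., 2024) or with linear models (Maillard and Goldt, 2026). Luo et al. (2026) study how extraction from diffusion language models depends on the sampler. With Hebbian weights, greedy decoding is the algorithm that Stojnic (2013) used to bound the Hopfield ground-state energy. He derived a recursion for the norm of the overlap vector, whereas copying depends on its direction. That direction turns out to follow a cubic flow familiar from tensor decomposition and online learning (Ge et al., 2015; Ben Arous et al., 2021; Ren et al., 2025). Justifying the flow for binary data requires the kind of arithmetic control developed by Rudelson and Vershynin (2008) and Klartag and Sodin (2012). We need this control along a trajectory whose coefficients are selected by the model itself.

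The paper is organized as follows.

- Section 2 defines training and decoding, and Section 3 identifies the trained weights.
- Section 4 states the thresholds and explains their mechanism.
- Appendices A–E contain the proofs.

## 2. The Linear Score Model

### 2.1. Training

The patterns $\xi^1,\dots,\xi^M$ are independent and uniform on $\{\pm1\}^L$. We write $y_i=(\xi_i^1,\dots,\xi_i^M)$ for the data column at position $i$, and $\rho_{ij}=y_i\cdot y_j/M$.

Masked tokens are represented by $0$. The logit at a masked position is $h_i=\sum_jJ_{ij}x_j$, where $J=W/\sqrt L$ in the notation of Elgorni and Lucibello (2026). Row $i$ minimizes their objective $\mathcal L_i(J_i)+\frac{\lambda L}{2M}\|J_i\|^2$, with

$$
\mathcal L_i(J_i)=-\frac1M\sum_{\mu}\int_0^1\mathrm ds\;\mathbb E_U\log\sigma\Big(\xi_i^\mu\sum_{j\in U}J_{ij}\xi_j^\mu\Big).\tag{1}
$$

Here $\sigma$ is the logistic function, and $U$ contains each $j\ne i$ independently with probability $s$.

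### 2.2. Decoding

Positions are revealed in a uniformly random order. By symmetry we may take this order to be $1,\dots,L$. A prompt of length $k\ge0$ sets $x_i=\xi_i^1$ for $i\le k$. The remaining tokens are generated at temperature $\tau$:

$$
x_i=\operatorname{sign}\Big(\sum_{j<i}J_{ij}x_j+\tau\omega_i\Big),\qquad i>k.\tag{2}
$$

The $\omega_i$ are independent standard logistic variables, and $\operatorname{sign}\omega_i$ breaks ties. Thus $\tau=0$ is greedy decoding, and $\tau=1$ samples from the learned conditionals. The final overlaps are $m^\mu=\frac1L\sum_i\xi_i^\mu x_i$.

We treat three settings, with $\lambda$ and $\tau$ fixed.

- **(U)** Unregularized training: $\lambda=0$, any $\tau\ge0$, and $M\ge3\log L$.
- **(R)** Regularized training: $\lambda>0$ and $\tau=0$.
- **(H)** Hebbian weights: $J_{ij}=y_i\cdot y_j/L$ and $\tau=0$.

The lower bound in (U) ensures that, with probability tending to one, no two columns are equal or opposite. Otherwise some row has no minimizer, and we set that row to zero. Throughout, $L\to\infty$ and

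$$
M\to\infty,\qquad \log M=o(\log L),\qquad k=o\big(M/\sqrt{\log M}\big).\tag{3}
$$

Limits of random quantities are in probability, and "whp" means with probability tending to one.

## 3. Trained Weights

**Proposition 1.** *In setting (U), whp*

$$
\max_i\frac1L\sum_{j\ne i}\big|J_{ij}-2\operatorname{artanh}\rho_{ij}\big|\le L^{-1/2+o(1)}.
$$

*In setting (R), let $a_\lambda>0$ solve $\lambda a=\int_0^1s\,\sigma(-as)\,\mathrm ds$. Then whp*

$$
\max_i\frac1L\sum_{j\ne i}\Big|\frac L{a_\lambda}J_{ij}-y_i\cdot y_j\Big|\le L^{-1/2+o(1)}.
$$

The first formula is the naive Bayes rule, which also appears as the independent-pair approximation in inverse Ising inference (Roudi et al., 2009). Wager et al. (2014) showed that heavy dropout links logistic regression to naive Bayes. Here all masking rates are present, but the loss is dominated by nearly blank inputs.

## 4. Generation Dynamics

### 4.1. Copies and Blends

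Let $c_0=\sqrt{2/\pi}$ and let $z$ be standard Gaussian. Define $\gamma_\tau(r)=\mathbb E[z\tanh(rz/\tau)]$, with $\gamma_0\equiv c_0$, and

$$
\kappa_\tau=\lim_{R\to\infty}\frac1R\exp\int_0^R\frac{2\gamma_\tau(r)}{1+2r\gamma_\tau(r)}\,\mathrm dr .\tag{4}
$$

The limit is finite and positive because the integrand is $1/r+O(r^{-2})$. For greedy decoding, $\kappa_0=\sqrt{8/\pi}$. Set

$$
w=\max\Big\{\sqrt{\frac{2\log M}M},\ \frac{\kappa_\tau k}M\Big\},\qquad T=\frac3{2w^2}.\tag{5}
$$

**Theorem 2.** *Assume (3) and one of (U), (R), (H). Fix $\varepsilon>0$.*

*(a) Copy phase. If $\log L\ge(1+\varepsilon)T$, then $\max_\mu|m^\mu|\to1$. Moreover, $m^1\to1$ if $\kappa_\tau k\ge(1+\varepsilon)\sqrt{2M\log M}$, and $m^1\to0$ if $\kappa_\tau k\le(1-\varepsilon)\sqrt{2M\log M}$.*

*(b) Blend phase. If $\log L\le(1-\varepsilon)T$, then*

$$
\max_\mu(m^\mu)^2=(1+o(1))\,\frac2\pi\,\frac{w^2}{1-(\log L)/T}\to0,\qquad\sum_\mu(m^\mu)^2\to\frac2\pi .
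$$

*In addition, $x_i=\operatorname{sign}\sum_\mu m^\mu\xi_i^\mu$ at all but $o(L)$ positions.*

### 4.2. The Two Thresholds

For $k=0$ we have $T=3M/(4\log M)$. Solving $T=\log L$ gives the first threshold.

**Corollary 3 (generation from scratch).** *Let $k=0$ and*

$$
M_c=\tfrac43\log L\,\log\log L .
$$

*Then $\max_\mu|m^\mu|\to1$ if $M\le(1-\varepsilon)M_c$, and $\max_\mu|m^\mu|\to0$ if $M\ge(1+\varepsilon)M_c$.*

The experiments of Elgorni and Lucibello (2026) detect memorization through the ratio of the distances to the nearest and second nearest training examples. Identifying $x$ with $-x$, this ratio tends to $0$ below $M_c$ and to $1$ above it. The threshold is therefore the same for every cutoff on the ratio.

**Corollary 4 (extraction with a prompt).** *Let $M\ge(1+\varepsilon)M_c$ and*

$$
k_c=\sqrt{\frac32}\;\frac{M}{\kappa_\tau\sqrt{\log L}} .
$$

*Under (3), $m^1\to1$ if $k\ge(1+\varepsilon)k_c$, and $\max_\mu|m^\mu|\to0$ if $k\le(1-\varepsilon)k_c$.*

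Condition (3) allows every constant multiple of $k_c$. About $\log_2M$ tokens already identify the pattern within the training set, so the model needs a much longer prompt than a lookup table would.

### 4.3. Few Steps or Many Steps

In parallel decoding, each round generates $B=\lceil L/K\rceil$ tokens, using only the tokens of earlier rounds.

**Theorem 5.** *Let $k=0$ and $K=L^{\eta+o(1)}$ with $0<\eta<1$. Theorem 2 holds for parallel decoding with $\log L$ replaced by $\log K$ in (a) and (b). In particular, the threshold is $\eta M_c$.*

For $M/M_c$ strictly between $\eta$ and $1$, one network thus copies when decoded token by token and does not copy when decoded in $L^\eta$ rounds.

### 4.4. Mechanism

We outline the argument before proving it in the appendices. Let $S_n=\sum_{j\le n}x_jy_j$ be the vector of unnormalized overlaps. For $n\gg M$, decoding is close to the reinforced walk

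$$
S_{n+1}=S_n+y_{n+1}\operatorname{sign}(y_{n+1}\cdot S_n).
$$

For a generic direction $u=S_n/\|S_n\|$ with small entries, the mean increment in coordinate $\mu$ is approximately $c_0(u_\mu+u_\mu^3/3)$. The linear term amplifies all overlaps equally and gives $\|S_n\|\approx c_0n$. The cubic term turns the vector:

$$
\frac{\mathrm du_\mu}{\mathrm d\log n}\approx\frac{u_\mu^3}3 .\tag{6}
$$

The first tokens leave a Gaussian profile of overlaps, with the prompted coordinate shifted by $\kappa_\tau k/M$. Its largest entry is $w$. Under (6), this entry becomes macroscopic after a logarithmic time $T$.

The difficulty is that the cubic term can be as small as $M^{-3/2}$, up to logarithms, while the Berry–Esseen error is $M^{-1/2}$. The expansion is in fact false near arithmetic directions, which we call resonances. Moreover, decoding may last for $e^{\Theta(M/\log M)}$ steps.

We first show that the overlaps are evenly spread at a scale finer than $M^{-1/2}$ times their typical size. We then show that the cubic drift carries such a vector through resonances quickly enough to preserve this spread. The second step is deterministic, which allows it to tolerate the dependence created by training.

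## 5. Conclusions

In the LSM, completing a pattern and producing it unprompted occur on very different scales. Spontaneous copying results from a slow instability of the sampler, and its threshold depends on the number of decoding steps. The absence of copies among unprompted samples does not protect the data, since a prompt of $o(M)$ tokens can still extract a pattern.

The results have three limitations. A copy here means agreement on all but $o(L)$ tokens. The range $M\ge L^c$ is not covered. Finally, we expect convergence to the constant $4/3$ to be very slow, so it should not be read as a numerical prediction at practical lengths. Structured data, for which a blend may be a useful new sample, are the natural next case.

## Appendix A. Weights and Decoding Fields

Below, $c$ and $C$ are positive constants, and $\lesssim$ hides constants and powers of $\log M$. Powers of vectors are entrywise. We omit roundings of large integers.

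### A.1. Proof of Proposition 1

Fix a row $i$ and put $z_j^\mu=\xi_i^\mu\xi_j^\mu$ and $\rho_j=\rho_{ij}$. The vectors $z_j$, $j\ne i$, are independent and uniform.

**Setting (U).** In (1), $|U|$ is uniform on $\{0,\dots,L-1\}$. Hence $L\mathcal L_i=\sum_n\Phi_n$, where

$$
\Phi_n=-\operatorname{avg}_{|U|=n}\operatorname{avg}_\mu\log\sigma(Z_U^\mu),\qquad Z_U^\mu=\sum_{j\in U}J_jz_j^\mu .
$$

Whp all $|\rho_{ij}|<1$, and then $\Phi_1$ is strictly convex and coercive. At $J_j^*=2\operatorname{artanh}\rho_j$,

$$
(L-1)\,\partial_j\Phi_n=-n\operatorname{avg}_{U\ni j}\operatorname{avg}_\mu z_j^\mu\,\sigma(-Z_U^\mu).\tag{7}
$$

When taking expectations, we set $J_l^*z_l^\mu=+\infty$ if $|\rho_l|=1$.

Given $|\rho_l|$, the variable $J_l^*z_l^\mu$ equals $\pm|J_l^*|$ with probabilities $(1\pm|\rho_l|)/2$. Therefore $Z'=Z^\mu_{U\setminus j}$ satisfies $\mathbb P(Z'=-s)=e^{-s}\mathbb P(Z'=s)$, which implies

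$$
\mathbb E\,\sigma(J_j^*-Z')=e^{J_j^*}\,\mathbb E\,\sigma(-J_j^*-Z')\qquad\text{for fixed }J_j^* .
$$

A fraction $(1+\rho_j)/2$ of the entries of $z_j$ are positive, and $e^{J_j^*}=(1+\rho_j)/(1-\rho_j)$. Thus (7) has mean zero given $z_j$. We also have

$$
\mathbb E\,\sigma(-Z_U^\mu)\le\mathbb E\,e^{-Z_U^\mu/2}=\Big(\mathbb E\sqrt{1-\rho_j^2}\Big)^n\le e^{-n/(2M)} .
$$

Given $z_j$, the average in (7) is a U-statistic of order $n-1$ with kernel bounded by one. For $n\le20M\log L$, the inequality of Hoeffding (1963) bounds it by $C\sqrt{n\log L/L}$, whp for all $i,j,n$. By Markov's inequality, the larger $n$ contribute at most $1/L$ in total. Whp, therefore,

$$
G:=\max_{i,j}\Big|(L-1)\sum_n\partial_j\Phi_n(J^*)\Big|\le L^{-1/2+o(1)} .
$$

Let $\delta=J-J^*$, where $J$ is the minimizer. Each $\nabla\Phi_n$ is monotone. Keeping only $n=1$, and using $\sigma'(J_j^*+s)\ge e^{-|s|}/(2M)$, we get

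$$
G\operatorname{avg}_j|\delta_j|\ \ge\ \operatorname{avg}_j\delta_j\big(\sigma(J_j)-\sigma(J_j^*)\big)\ \ge\ \frac1{2M}\operatorname{avg}_j\frac{\delta_j^2}{1+|\delta_j|}.
$$

Jensen's inequality gives $\operatorname{avg}_j|\delta_j|\le4MG$.

**Setting (R).** Take $J_j^*=a_\lambda M\rho_j/L$. The variables $M\rho_jz_j^\mu$ have mean one and are bounded by $M$. Hoeffding's inequality, together with the variance bound over $U$, gives $\mathbb E_U|Z_U^\mu-a_\lambda s|\le L^{-1/2+o(1)}$, whp for all $i,\mu,s$. Hence

$$
\partial_j\mathcal L_i(J^*)=-\rho_j\int_0^1s\,\sigma(-a_\lambda s)\,\mathrm ds+O(L^{-1/2+o(1)}).
$$

The gradient $\lambda a_\lambda\rho_j$ of the penalty cancels the main term. Strong convexity, with modulus $\lambda L/M$, finishes the proof. ∎

### A.2. The Decoding Field

**Lemma 6.** *Whp there is a set of bad positions, with $\sum_{i\text{ bad}}1/i\le L^{-1/10}$, such that every other $i>k$ satisfies*

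$$
x_i=\operatorname{sign}\big(y_i\cdot S_{i-1}+\pi_{i-1}(y_i)+\vartheta\omega_i+e_i\big),\qquad|e_i|\le iM^{-2},\tag{8}
$$

*up to ties. Here $\vartheta=(1+O(1/M))\tau M/2$ is deterministic. The polynomial $\pi_n$ has degree at most five, is determined by $(x_j,y_j)_{j\le n}$, and satisfies $|\pi_{n+1}-\pi_n|\le CM$ on the cube. Whp, for all $n$, its $L^2$ norm on the cube obeys*

$$
\|\pi_n\|_2\le C\big(nM^{-2}+\sqrt{n\log M/M}\big).\tag{9}
$$

*Proof.* In setting (U), let $\tilde J=MJ/2$ and $\Gamma(\rho)=M\operatorname{artanh}\rho$, with $\Gamma(\pm1)=0$. In (R) and (H), let $\Gamma(\rho)=M\rho$, with $\tilde J=LJ/a_\lambda$ and $\tilde J=LJ$ respectively.

Call $i$ bad if $\sum_{j<i}|\tilde J_{ij}-\Gamma(\rho_{ij})|>iL^{-1/5}$. The event of Proposition 1 is invariant under permutations of positions. Restricted to it, each summand therefore has mean at most $L^{-1/2+o(1)}$. Two applications of Markov's inequality bound the bad set. This proves the lemma for (R) and (H), with $\pi_n=0$.

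In (U), let $\psi_d(y)$ be the vector of multilinear monomials of degree $d$. Expanding powers of $\rho=y\cdot y'/M$ gives

$$
M\Big(\rho+\frac{\rho^3}3+\frac{\rho^5}5\Big)=\sum_{d=1,3,5}\beta_d\,\psi_d(y)\cdot\psi_d(y'),
$$

with $\beta_1=1+O(M^{-1})$, $\beta_3=O(M^{-2})$ and $\beta_5=O(M^{-4})$. Set $\vartheta=\tau M/(2\beta_1)$ and

$$
\pi_n(y)=\beta_1^{-1}\sum_{d=3,5}\beta_d\,\psi_d(y)\cdot\sum_{j\le n}x_j\psi_d(y_j).
$$

The vectors $\psi_d(y_j)$ are independent and isotropic, with squared norm at most $M^d$. The matrix Chernoff bound (Tropp, 2012) says that $\|\sum_{j\le n}\psi_d(y_j)\psi_d(y_j)^\top\|$ exceeds $s\ge6n$ with probability at most $M^d2^{-s/M^d}$. Whp this norm is thus at most $C(n+M^d\log M)$ for all $n$. This gives (9) for every choice of the signs $x_j$.

The remainder of $\Gamma$ after its quintic Taylor polynomial is bounded by $M^2$, and its absolute value has mean $O(M^{-5/2})$. Its absolute sum over $j<i$ is whp at most $iM^{-2}/2$ for all $i$. For $i>M^{10}$ this follows from Hoeffding's inequality given $y_i$. For $i\le M^{10}$, it follows because whp all $|\rho_{ij}|\le M^{-1/2}\log M$. ∎

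We will also use the hypercontractive tail bound for polynomials of degree five (O'Donnell, 2014, Theorem 9.23). For uniform $y$,

$$
\mathbb P\big(|\pi_n(y)|>\|\pi_n\|_2\log^3M\big)\le\exp(-c\log^{6/5}M).\tag{10}
$$

## Appendix B. Drift and Resonances

Define $d(z)=(\sum_\nu\sin^2z_\nu)^{1/2}$. It satisfies

$$
d(z\pm z')\le d(z)+d(z'),\qquad d(z)\le\|z\|,\qquad\prod_\nu|\cos z_\nu|\le e^{-d(z)^2/2}.
$$

For a unit vector $u\in\mathbb R^{M-1}$, put $t_0=M^{1/5}$ and

$$
\mathcal R(u)=\int_{t_0}^{M^3}e^{-d(tu)^2/4}\,\frac{\mathrm dt}t .
$$

### B.1. Expansion of the Drift

One coordinate is kept separate, because it will become large.

**Lemma 7.** *Let $\|u\|=1$, $\|u\|_\infty\le M^{-1/5}$, $p\in\mathbb R$ and $\epsilon\ge M^{-2}$. Let $(y_*,y')$ be uniform on the cube, let $W$ be independent and symmetric, and put $H=py_*+u\cdot y'+W$. Suppose $x\in\{\pm1\}$ satisfies $\mathbb P(x\ne\operatorname{sign}H,\ |H|>\epsilon)\le\epsilon$. Then $\mathbb P(|H|\le\epsilon)\le C(\epsilon+\mathcal R(u))$, and*

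$$
\mathbb E[xy']=a_0u+\frac{a_1}3u^3+r',\qquad\mathbb E[xy_*]=a_0p+\frac{a_*}3p^3+r_*,
$$

*where $\|(r_*,r')\|\lesssim\epsilon+\mathcal R(u)+\|u\|_\infty^4$.*

*The coefficients are bounded and depend only on $u$, $p$ and the law of $W$. Up to errors $O(\|u\|_\infty^2)$, we have $a_0=\mathbb E[z\operatorname{sign}(z+py_*+W)]$ with $z$ standard Gaussian and, when $W=0$,*

$$
a_1=c_0(1-p^2)e^{-p^2/2},\qquad a_*=3c_0\int_0^1s^2e^{-p^2s^2/2}\,\mathrm ds .
$$

*Proof.* Let $\phi(t)=\prod_\nu\cos tu_\nu$. For $0\le t\le t_0$,

$$
0\le e^{-t^2/2}-\phi(t)\le Ct^4\|u\|_\infty^2e^{-t^2/2}.\tag{11}
$$

The inequality of Esseen (1966) bounds the probability that $u\cdot y'$ lies in an interval of length $2\epsilon$ by $C\epsilon\int_0^{1/\epsilon}|\phi|$. Since $\epsilon\le1/t$ on this range, the first claim follows.

Replace $x$ by $\bar x=\operatorname{sign}(H+M^{-5/2}z)$, with $z$ an independent standard Gaussian. The two differ with probability at most $C(\epsilon+\mathcal R)$. Linear forms in $y$ are subgaussian, so the mean vector changes by $\lesssim\epsilon+\mathcal R$ in norm.

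Let $\Psi(t)=e^{-t^2/(2M^5)}\,\mathbb E\cos tW$. The Dirichlet integral for the sign gives

$$
\mathbb E[\bar xy_\nu]=\frac2\pi\int_0^\infty\sin(tu_\nu)\prod_{\mu\ne\nu}\cos(tu_\mu)\,\cos(tp)\,\Psi(t)\frac{\mathrm dt}t,\qquad
\mathbb E[\bar xy_*]=\frac2\pi\int_0^\infty\sin(tp)\,\phi(t)\Psi(t)\frac{\mathrm dt}t .
$$

The range $t>M^3$ is negligible. The vector with entries $\sin(tu_\nu)\prod_{\mu\ne\nu}\cos(tu_\mu)$ has squared norm at most $d(tu)^2e^{1-d(tu)^2}$. Hence $[t_0,M^3]$ contributes $O(\mathcal R)$ in norm.

On $[0,t_0]$, use $\tan s=s+s^3/3+O(|s|^5)$. This gives the expansion, with

$$
(a_0,a_1,a_*)=\frac2\pi\int_0^{t_0}\Big(\cos tp,\ t^2\cos tp,\ \frac{3(\sin tp-tp\cos tp)}{tp^3}\Big)\phi(t)\Psi(t)\,\mathrm dt .
$$

By (11), these reduce to Gaussian integrals with the stated values. ∎

### B.2. Spread Vectors

Call a unit vector $u$ **$\ell$-spread** if it is within Euclidean distance $\ell$ of a vector $\tilde u$ such that every subinterval of $[1,2]$ of length $\ell$ contains at least $10^{-4}\ell M$ of the numbers $\sqrt M\tilde u_\nu$.

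**Lemma 8.** *Let $u$ be $\ell$-spread, with $M^{-1}\le\ell\le M^{-0.1}$. Then*

$$
d(au+bMu^3)\ge c\min\{|a|+|b|,\sqrt M\}\qquad\text{whenever }|a|+|b|\le c\sqrt M/\ell .\tag{12}
$$

*Moreover, $\mathcal R(u)\lesssim\ell/\sqrt M$.*

*Proof.* Put $f(g)=(ag+bg^3)/\sqrt M$ and $\Lambda=(|a|+|b|)/\sqrt M$. We have $\|\sin f\|_{L^2[1,2]}\ge c\min(1,\Lambda)$. For small $\Lambda$ this follows from equivalence of norms, for large $\Lambda$ from van der Corput's lemma, and in between from compactness.

For $\tilde g\in[1,2]$ and every real $g$,

$$
|\sin f(g)|\ge|\sin f(\tilde g)|-C\Lambda|g-\tilde g| .
$$

Indeed, this is a Lipschitz bound when $|g-\tilde g|\le1$, and otherwise the right side is nonpositive. Partition $[1,2]$ into intervals of length between $\ell$ and $2\ell$. Minkowski's inequality then gives

$$
d(au+bMu^3)\ge\sqrt M\,\big(c\min(1,\Lambda)-C\Lambda\ell\big),
$$

which proves (12).

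Call $t$ resonant if $d(tu)<\log M$. Other values of $t$ contribute less than any power of $1/M$ to $\mathcal R$. Let $\Theta=c\sqrt M/\ell$. By (12), no $t\in[t_0,\Theta]$ is resonant. By the triangle inequality for $d$, two resonant values within distance $\Theta$ are within distance $C\log M$. Summing over intervals of length $\Theta$ gives $\mathcal R\le C\log^2M/\Theta$. ∎

## Appendix C. The First Tokens

A prime on a vector denotes removal of its distinguished coordinate.

**Proposition 9.** *Let $N=M^{60}$. Whp there are a positive multiple $v$ of $S_N$ and an index $*$, called the leader, such that:*

1. *$\|S_N\|=(c_0+o(1))N$, $\|v'\|=1+o(1)$ and $|v_*|=(1+o(1))w$.*
2. *$\|v'\|_\infty\le\min\{(1-M^{-0.06})|v_*|,\ 2\sqrt{\log M/M}\}$.*
3. *$\sum_{\nu\ne*}v_\nu^4\le\sqrt{\log M}/M$, and at most $M^{0.8}$ entries have $|v_\nu|>|v_*|/2$.*
4. *$v'$ is within $M^{-0.59}$ of a vector $\tilde v$ such that every subinterval of $[1/2,3]$ of length $\ell\ge M^{-0.58}$ contains at least $10^{-3}\ell M$ of the numbers $\sqrt M\tilde v_\nu$.*

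*If $\kappa_\tau k\ge(1+\varepsilon)\sqrt{2M\log M}$, then $*=1$ and $v_1>0$. If $\kappa_\tau k\le(1-\varepsilon)\sqrt{2M\log M}$, then $*\ne1$.*

### C.1. Removing the Dependence on Future Columns

Through training, the early tokens depend on all the columns. Let $\mathcal F_n$ be generated by $(x_j,y_j,\omega_j)_{j\le n}$. The remaining columns are independent, and permuting them does not affect $x_{\le n}$. Superadditivity of mutual information for independent variables gives

$$
(L-n)\,I(y_{n+1};x_{\le n}\mid y_{\le n},\omega_{\le n})\le I(y_{>n};x_{\le n}\mid y_{\le n},\omega_{\le n})\le n\log2 .
$$

Consider the process that draws $(y_{n+1},\omega_{n+1})$ independently of $\mathcal F_n$, and then draws $x_{n+1}$ from its original conditional law. By the chain rule, the relative entropy of the original first $N$ steps with respect to this process is at most $N^2/(L-N)\to0$. By Pinsker's inequality, we may work with the new process.

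Whp there are no bad positions up to $N$. Whenever a token is incompatible with (8) for every $|e_i|\le iM^{-2}$, we replace it by the compatible sign. This changes the process with probability $o(1)$. We may thus assume that each new column is independent of the past and that (8) always holds.

### C.2. Martingale Decomposition

Until Section C.5, coordinate 1 is the distinguished one. Put

$$
R_n=\|S_n'\|,\qquad u_n=S_n'/R_n,\qquad p_n=S_n^1/R_n,\qquad\bar n=\min(n,M).
$$

Let $F_n=\mathbb E[x_{n+1}y_{n+1}\mid\mathcal F_n]$ and $\zeta_{n+1}=x_{n+1}y_{n+1}-F_n$. Then $\|F_n\|\le1$, and the conditional covariance of $\zeta_{n+1}$ is $I-F_nF_n^\top$. Since $|a\cdot xy|=|a\cdot y|$, each $a\cdot\zeta_{n+1}$ is conditionally subgaussian with variance proxy $C\|a\|^2$.

Let $k'=\max(k,M^{0.4})$. Set $A_n=1$ for $n\le k'$. Afterwards set $A_{n+1}=A_n(1+a_0/R_n)$, where $a_0$ comes from Lemma 7 with $(u_n,p_n)$ and $W=\vartheta\omega/R_n$. Define $E_n$ by

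$$
\frac{S_n}{A_n}=\min(n,k)\,\mathbf e_1+Z_n+E_n,\qquad Z_n=\sum_{j\le n}\frac{\zeta_j}{A_j},\qquad V_n=\sum_{j\le n}A_j^{-2}.\tag{13}
$$

The sequences $A_n$ and $V_n$ are predictable. Let $\bar R$ solve

$$
(\bar R^2)'=1+2\bar R\,\gamma_\tau(\bar R),\qquad\bar R(0)=0,
$$

so that $\bar R(s)\asymp\sqrt s+s$. Stop at $N$, or at the first $n\ge1$ at which (9) or one of the following fails:

$$
\begin{gathered}
\tfrac12\le\frac{R_n}{M\bar R(n/M)}\le2,\qquad\|Z_n\|_\infty\le\sqrt{V_n}\log M,\qquad\Big|\frac{\|Z_n'\|^2}{MV_n}-1\Big|\le M^{-1/4},\\
\|E_n'\|\le M^{1/4}\sqrt{V_n},\qquad|E_n^1|\le k+M^{1/4}\sqrt{V_n}.
\end{gathered}\tag{14}
$$

Before stopping, $u_n$ is within $CM^{-1/4}$ of $Z_n'/\sqrt{MV_n}$. In particular,

$$
\|u_n\|_\infty\le CM^{-1/4},\qquad\|u_n^3\|\le CM^{-3/4}.
$$

By (8)–(10), Lemma 7 applies after the prompt with $\epsilon\lesssim1/M$. Flipping $y^\mu$ changes the normalized field by $2|u_n^\mu|$, so the Berry–Esseen theorem gives $|F_n^\mu|\le CM^{-1/4}$ for $\mu\ne1$. During the prompt, and at the first step, these means are zero.

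Since $\sum_{n\le M}1/R_n\le C$, we have $A_n\asymp1$ for $n\le M$. Equation (13) gives $A_n^2V_n\asymp R_n^2/M$. For $n\ge M$, this implies $V_{n+1}\le V_n(1+CM/n^2)$. Up to and including the stopping time, therefore,

$$
V_n\asymp\bar n,\qquad A_n\asymp n/\bar n .\tag{15}
$$

### C.3. A Local Gaussian Law

Let $\varphi_s(z)=e^{-z^2/(2s)}$. Suppose $\Delta$ is centered, $|\Delta|\le4\varsigma$, $\mathbb E\Delta^2=q\varsigma^2$ with $q\le1$, and $\varsigma^2\le M^{-0.04}s$. Then

$$
\mathbb E\,\varphi_{s-\varsigma^2}(z+\Delta)=\varphi_s(z)\Big[1-\frac{\varsigma^2}{2s}\Big(q+(1-q)\frac{z^2}s+O(M^{-0.01})\Big)\Big]+O(M^{-100}).\tag{16}
$$

For $|z|\le\sqrt s\log M$ this is Taylor's formula. Otherwise both sides are negligible.

Fix $\delta>0$. We claim that whp, up to the stopping time,

$$
\sum_{\mu\ne1}\varphi_{h^2}\big(Z_n^\mu/\sqrt{V_n}-z\big)=(1+o(1))\,Mh\,\varphi_{1+h^2}(z).\tag{17}
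$$

The claim is uniform over $z$ and $h\le1/\log M$ for which the right side is at least $M^\delta$, in each of the two ranges

$$
n\ge M^{0.4},\ h\ge M^{-0.16},\qquad\text{and}\qquad n=N,\ h\ge M^{-0.6}.
$$

To prove it, fix deterministic $s_0,z_0,s_{\min}$ with $M^{-1}\le s_{\min}\le s_0\le M^2$. Put

$$
s_j=s_0-V_j,\qquad\varsigma_j=1/A_{j+1},\qquad Y_j=s_j^{-1/2}\sum_{\mu\ne1}\varphi_{s_j}(Z_j^\mu-z_0).
$$

Stop this process also when $Y_j>2Y_0$, or just before a step with $s_{j+1}<s_{\min}$ or $\varsigma_j^2>M^{-0.04}s_j$. Assume $Y_0\sqrt{s_{\min}}\ge M^\delta/4$.

We have $\sum_j\varsigma_j^2/s_j\le C\log M$. Applying (16) with $q=1-O(M^{-1/2})$ shows that the total drift of $Y$ is $o(Y_0)$.

For the martingale part, expand each increment to first order in $\zeta_{j+1}$. The gradient of $Y$ in $Z$ has squared norm at most $Cs_j^{-3/2}Y_j$. The remainder is at most $C(\varsigma_j^2/s_j)Y_j\log^2M$, up to a negligible term. The subgaussian variance proxies therefore sum to at most

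$$
CY_0\,s_{\min}^{-1/2}+M^{-0.03}Y_0^2\le C(M^{-\delta}+M^{-0.03})\,Y_0^2 .
$$

By Azuma's inequality, $Y_j=(1+o(1))Y_0$ throughout, except with probability smaller than any power of $1/M$. A union bound over a polynomially fine net makes this simultaneous in the three parameters.

Now take $s_0=(1+h^2)V_n$, $z_0=z\sqrt{V_n}$ and $s_{\min}=h^2V_n/2$. It remains to check the condition on the step sizes.

- In the first range, $s_j\ge cM^{0.08}$ and $\varsigma_j\le C$.
- In the second range, (15) gives $s_j\ge cM\varsigma_j^2$ for $j\le N/2$. For later $j$, we have $\varsigma_j\le CM/N$ and $s_j\ge cM^{-0.2}$.

This proves (17).

Integrate (17) over the middle half of a subinterval of $[1/2,3]$ of length $\ell\ge M^{0.01}h$. Since $e^{-9/2}/(2\sqrt{2\pi})>2\cdot10^{-3}$, the interval contains at least $2\cdot10^{-3}\ell M$ of the numbers $Z_n^\mu/\sqrt{V_n}$. In particular, before stopping, $u_n$ is $M^{-0.15}$-spread for all $n\ge M^{0.4}$.

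### C.4. Closing the Estimates

We show that whp none of the conditions (14) fails at the stopping time.

**The martingale.** The bound on $\|Z_n\|_\infty$ follows from Azuma's inequality and (15). For the norm, write

$$
\|Z_n'\|^2=\sum_j\frac{\|\zeta_j'\|^2}{A_j^2}+2\sum_j\frac{Z_{j-1}'\cdot\zeta_j'}{A_j}.
$$

The first sum is $(M+O(\sqrt M))V_n$. The second is whp $O(\sqrt M\,V_n\log M)$ for all $n$.

**The error.** For $j\ge k'$, Lemma 8 gives $\mathcal R(u_j)\lesssim M^{-0.65}$. Each step between $k$ and $k'$ adds at most one to $\|E\|$. Since $\sum_{j\le n}1/A_j\le C\bar n\log M$, Lemma 7 yields

$$
\|E_n'\|\le\min(n,M^{0.4})+M^{-0.63}\bar n .\tag{18}
$$

For $j\ge k$, (14) gives $|p_j|\le Ck/\sqrt{M\bar j}+CM^{-1/4}=o(1)$. Summing $|p_j|^3/A_j$ shows that $|E_n^1|$ satisfies (18) with the additional term

$$
Ck\big((k/M)^{3/2}+(k/M)^2\log M\big)=o(k).\tag{19}
$$

These bounds improve those in (14).

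**The radius.** We have $R_{n+1}^2-R_n^2=M-1+2R_nx_{n+1}u_n\cdot y_{n+1}'$. Its conditional mean is

$$
M+2R_n\gamma_\tau(R_n/M)+o(M+R_n).
$$

For $n\ge k'$ this follows from Lemma 7, and for $n<k'$ from $R_n=o(M)$. Whp the accumulated fluctuations are $o(M^2\bar R(n/M)^2)$ for all $n$. It follows that $R_n=(1+o(1))M\bar R(n/M)$ uniformly:

- For $n=o(M)$, both sides are $(1+o(1))\sqrt{nM}$.
- For $n\le DM$ with $D$ fixed, Gronwall's inequality applies. The Lipschitz constant at $s=n/M$ is $O(s^{-1/2})$, which is integrable.
- For $n>DM$, the increment $R_{n+1}-R_n=x_{n+1}u_n\cdot y'_{n+1}+O(M/R_n)$ has conditional mean $c_0+O(1/D)+o(1)$. We then let $D\to\infty$.

Thus whp (14) holds up to $N$, and $\|S_N\|=(c_0+o(1))N$.

On bounded intervals, $A_{sM}\to\bar A(s)$, where $\bar A'=\bar A\gamma_\tau(\bar R)/\bar R$ and $\bar A(0)=1$. The two differential equations give $(\bar R^2/\bar A^2)'=\bar A^{-2}$. Taking $\bar R$ as the variable shows that $\bar A/\bar R\to\kappa_\tau$, by (4). Using (15) for the tail, we obtain

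$$
V_N/M\to\int_0^\infty\bar A(s)^{-2}\,\mathrm ds=\kappa_\tau^{-2}.\tag{20}
$$

### C.5. The Leader

Set $v=S_N/(A_N\sqrt{MV_N})$, and let $*$ maximize $|v_\mu|$. By Hoeffding's lemma, $\exp(aZ_n^\mu-a^2V_n/2)$ is a supermartingale for every $a$. Hence

$$
\mathbb P\big(|Z_n^\mu|\ge s,\ V_n\le V\big)\le2e^{-s^2/(2V)}.\tag{21}
$$

Together with (20), this bounds $\max_{\mu\ne1}|Z_N^\mu|/\sqrt{V_N}$ by $\sqrt{(2+o(1))\log M}$. The matching lower bound follows from (17), with $h=1/\log M$, $z^2=(2-4\delta)\log M$ and $\delta$ arbitrarily small.

By (18)–(21), $v_1=\kappa_\tau k/M+o(w)$. This proves item 1, the second bound in item 2, and the claims about the identity of the leader. Item 3 follows from (21), (18) and Markov's inequality. Item 4 follows from (18) and the second range of (17).

It remains to separate the two largest entries. This is immediate if $k>\sqrt M\log M$. Otherwise $\|E_N\|\le CM^{0.4}$. It then suffices to show that the two largest absolute entries of $\tilde Z_N$, where $\tilde Z_n=k\mathbf e_1+Z_n$, differ by at least $2M^{0.45}$.

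Let $n_0=M^{1.04}$. Call $\mu$ a candidate if $|\tilde Z_{n_0}^\mu|\ge\kappa_\tau^{-1}\sqrt{(2-\delta)M\log M}$. By (21), whp there are at most $M^\delta$ candidates. Whp every entry moves by at most $M^{0.49}$ after $n_0$, so only candidates can finish near the maximum.

For two candidates, put $D_j=\tilde Z_j^\mu\pm\tilde Z_j^\nu$. By (15), and since all $F_j^\mu=o(1)$, there are constants $C$ and $q_0>0$ such that its conditional step variance lies between $q_0\varsigma_j^2$ and $\varsigma_j^2:=C(M/j)^2$. Let $s_j=M^{0.9}+\sum_{l=j}^{N-1}\varsigma_l^2$, so that $s_{n_0}\asymp M^{0.96}$.

By (16), the stopped process $s_j^{-q_0/2}\varphi_{s_j}(D_j)$ has final expectation at most $2s_{n_0}^{-q_0/2}$, given $\mathcal F_{n_0}$. The conditional probability of reaching time $N$ with $|D_N|\le2M^{0.45}$ is therefore at most $CM^{-0.03q_0}$. Choose $\delta<0.01q_0$ and take a union bound over pairs and signs. ∎

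## Appendix D. Growth of the Leading Overlap

We return to the original process. Given Proposition 9, Lemma 6 and the uniform estimates below, the argument is deterministic.

### D.1. Blocks

Divide the positions after $N$ into consecutive blocks $I=(n,n^+]$ of length $\lceil nM^{-20}\rceil$. A final incomplete block changes each overlap by $O(M^{-20})$ and is ignored.

Consider the sets $\{y:f(y)>0\}$ with $\deg f\le5$, and their pairwise intersections. This class has VC dimension $D\le CM^5$. The inequality of Vapnik and Chervonenkis (1971) bounds the probability of a uniform deviation larger than $s$ by $8(|I|+1)^De^{-|I|s^2/32}$. Since $n\ge M^{60}$, whp the empirical law of the columns in every block is within $M^{-10}$ of the uniform law on all these sets. Also, whp $|\omega_i|\le3\log i$ for all $i\ge N$.

Within a block, $y\cdot S_i+\pi_i(y)$ changes by at most $C|I|M$. By Lemma 6 and (10), all but a fraction $M^{-9}$ of the positions in each block satisfy

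$$
x_i=\operatorname{sign}(y_i\cdot S_n)\qquad\text{whenever }|y_i\cdot S_n|>nM^{-1.9}.\tag{22}
$$

For every unit vector $a$, at most a fraction $3M^{-10}$ of the block has $|a\cdot y_i|>\log M$. Therefore, with $y$ uniform and $S_n$ held fixed,

$$
\Big\|\frac{S_{n^+}-S_n}{|I|}-\mathbb E\big[y\operatorname{sign}(y\cdot S_n)\big]\Big\|\lesssim\mathbb P\big(|y\cdot S_n|\le nM^{-1.9}\big)+M^{-8}.\tag{23}
$$

### D.2. The Flow

The distinguished coordinate is now the leader, and we may assume $v_*>0$. Put $R=\|S'\|$, $u=S'/R$ and $p=S^*/R$. Write $S=AX$, starting from $X=v$. Across each block, update $A$ and a clock $\theta$, initially zero, by

$$
A^+=A\Big(1+\frac{a_0|I|}R\Big),\qquad\theta^+=\theta+\frac{c_0|I|}{A^+\|X'\|^3}.
$$

Here $a_0$ is from Lemma 7 with $W=0$. Interpolate $X$ linearly in $\theta$.

Fix a large constant $P$, on which other constants may depend. We follow the process until $p$ reaches $P$ or the sequence ends. We stop earlier if one of the following conditions fails, where $r$ is the error term in (25):

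$$
\theta\le2T,\qquad\|X'\|,\ \frac{\|S_n\|}n\in\big[\tfrac12,2\big],\qquad\|X'\|_\infty\le M^{-0.45},\qquad\int_0^\theta\|r\|\le M^{-0.58}.\tag{24}
$$

Under these conditions $R\asymp n$. Lemma 7 and (23) give

$$
\dot X'=\frac\chi3(X')^3+r',\qquad\dot X_*=\frac{\chi_*}3X_*^3+r_*,\qquad\|r\|\lesssim\mathcal R(u)+M^{-1.8}.\tag{25}
$$

The coefficients satisfy

$$
\chi=(1-p^2)e^{-p^2/2}\in[-1,1],\qquad\chi_*=1+O(p^2+M^{-0.9}),\qquad\chi_*\ge c .
$$

Interpolation errors are absorbed in $r$, because a block lasts $O(M^{-20})$ and $\mathcal R$ is $CM^3$-Lipschitz. We now improve each bound in (24), which shows that early stopping does not occur.

### D.3. The Leader and the Other Overlaps

Let $\hat X=X_*-\int_0^\theta r_*$. It is increasing and starts from $v_*\ge M^{-1/2}$, so $X_*=(1+O(M^{-0.08}))\hat X$. Since $p^2\le C\frac{\mathrm d}{\mathrm d\theta}\log\hat X$, we have $\int p^2\,\mathrm d\theta\le C\log M$. Integrating the equation for $\hat X^{-2}$ gives

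$$
\hat X^{-2}=v_*^{-2}-\tfrac23\theta+O\big(M^{-0.08}v_*^{-2}+\log M\big).\tag{26}
$$

By (3), $\log M=o(T)$. Hence $\theta\le(1+o(1))T$. Also, since $\chi_*\ge c$, once $p$ exceeds a fixed $\delta>0$ the remaining $\theta$-time is $O_\delta(1)$.

For $\nu\ne*$, the function $f=|X_\nu-\int r_\nu|+M^{-0.58}$ dominates $|X_\nu|$ and satisfies $\dot f\le f^3/3$. Thus

$$
X_\nu^{-2}\ge Q_\nu-\tfrac23\theta,\qquad Q_\nu=(|v_\nu|+M^{-0.58})^{-2}.\tag{27}
$$

Item 2 of Proposition 9 gives $Q_\nu\ge\max\{(1+M^{-0.06})v_*^{-2},\ M/(5\log M)\}$. Bounding $\theta$ by (26), we get

$$
X_\nu^{-2}\ge\tfrac12M^{-0.06}Q_\nu-C\log M\ge M^{0.93}.
$$

This improves the bound on $\|X'\|_\infty$.

If $|v_\nu|\le v_*/2$, then (27) gives $X_\nu^{-2}\ge Q_\nu/2$. By item 3,

$$
\sum_{\nu\ne*}X_\nu^4\le\frac{C\sqrt{\log M}}M+M^{0.8}M^{-1.86}.
$$

Since $\theta\le CM/\log M$, integrating the derivative of $\|X'\|^2$ yields $\|X'\|=1+o(1)$.

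Next consider the coordinates with $\sqrt M\tilde v_\nu\in[1/2,3]$. By (27), they stay below $4/\sqrt M$ in absolute value. By Gronwall's inequality, they remain within total Euclidean distance $CM^{-0.58}$ of the unperturbed solutions

$$
\tilde v_\nu\Big(1-\tfrac23\tilde v_\nu^2\int_0^\theta\chi\Big)^{-1/2}.
$$

As a function of $\tilde v_\nu$, this map has derivative $1+o(1)$ on the range in question. Item 4 therefore shows that $u$ stays $M^{-0.55}$-spread. Lemma 8 now gives

$$
\mathcal R(u)+\|r\|\lesssim M^{-1.05}.\tag{28}
$$

By (23), $\|S\|$ grows by $\mathbb E|y\cdot S|/\|S\|+o(1)$ per token. This expectation ratio lies in $[1/\sqrt3,1]$ by Khintchine's inequality, which improves the bound on $\|S_n\|/n$. By the Berry–Esseen theorem, it equals $c_0+O(p)+o(1)$.

It follows that $\mathrm d\theta=(1+O(\delta))\,\mathrm d\log n$ until $p$ exceeds $\delta$. Afterwards $\mathrm d\theta\asymp\mathrm d\log n$, for a bounded time. Letting $\delta\to0$ gives

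$$
\theta=\log(n/N)+o(T).\tag{29}
$$

### D.4. Crossing the Resonances

It remains to improve the bound on $\int\|r\|$. The pointwise estimate (28) does not suffice, since $\theta$ can be of order $M/\log M$. We show that resonances occupy only a small fraction of the time.

After $p$ first reaches $1/2$, the remaining time is bounded and (28) suffices. Before that, $\chi\in[1/2,1]$.

Call a pair $(t,\theta)$ resonant if $d(tX'(\theta))<\log M$. Since $\|X'\|=1+o(1)$, it is enough to bound the measure of the resonant pairs with $t\in[t_0/2,2M^3]$ under $\mathrm d\theta\,\mathrm dt/t$. By (12), there are none with $t\le\Theta:=cM^{1.05}$.

Fix a dyadic range $t\in[t_1,2t_1]$ with $t_1\ge\Theta$. Cover the corresponding strip by boxes of width $\Theta$ in $t$ and length $M^{1.54}/t_1\le CM^{0.49}$ in $\theta$.

Take two points $(t,\theta)$ and $(\tilde t,\tilde\theta)$ in one box. We have $\|\dot X'\|\le M^{-0.9}$ and $\|X'\|_\infty^2\le M^{-0.9}$, so $(X')^3$ varies by $O(M^{-1.3})$ across the box. Equations (25) and (28) then give, in Euclidean norm,

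$$
\tilde tX'(\tilde\theta)-tX'(\theta)=aX'(\theta)+bMX'(\theta)^3+O\big(|b|M^{-0.049}\big),
$$

where

$$
a=\tilde t-t,\qquad b=\frac{\tilde t}{3M}\int_\theta^{\tilde\theta}\chi,\qquad|a|\le\Theta,\qquad|b|\le M^{0.54}.
$$

The error is $o(\min\{|b|,\sqrt M\})$. By (12), $d$ of the left side is at least $c\min\{|a|+|b|,\sqrt M\}$. If both points are resonant, it is also at most $2\log M$. This forces

$$
|\tilde t-t|\le C\log M,\qquad|\tilde\theta-\theta|\le CM\log M/t_1 .
$$

The resonant fraction of each box is therefore

$$
\lesssim\frac{M/t_1}{\Theta\,M^{1.54}/t_1}\lesssim M^{-1.59}.
$$

The boxes of one dyadic range have total area $O(Mt_1)$, and there are $O(\log M)$ ranges. Hence $\int\mathcal R(u)\,\mathrm d\theta\lesssim M^{-0.59}$. By (25), $\int\|r\|\lesssim M^{-0.59}$. All the bounds in (24) have now been improved.

### D.5. Proof of Theorem 2

**Blend phase.** By (26), $p$ can reach $P$ only when $\theta=(1+o(1))T$. If $\log L\le(1-\varepsilon)T$, then (29) shows that the sequence ends first, at $\theta=\log L+o(T)$. At that time,

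$$
X_*^2=(1+o(1))\frac{w^2}{1-(\log L)/T},\qquad\|X\|=1+o(1),\qquad\|S_L\|=(c_0+o(1))L .
$$

By (27), no other coordinate is asymptotically larger. Since $m=S_L/L$, the two limits in (b) follow.

Apply the VC inequality to all $L$ columns, and the Berry–Esseen theorem to $y\cdot m$. The empirical law of $y_i\cdot m$ converges to $\mathcal N(0,c_0^2)$, and its first absolute moment converges to $c_0^2$. On the other hand, $\frac1L\sum_ix_i\,y_i\cdot m=\|m\|^2\to c_0^2$. Subtracting gives

$$
\frac1L\sum_i|y_i\cdot m|\,\mathbf 1\{x_i\ne\operatorname{sign}(y_i\cdot m)\}\to0 .
$$

The limiting law has no atom at zero, so there are $o(L)$ disagreements.

**Copy phase.** If $\log L\ge(1+\varepsilon)T$, then (26) and (29) show that $p$ reaches $P$ at some $n=o(L)$. There we have $S^*\ge P\|S'\|$ and $S^*\ge n/3$. We claim that both inequalities persist.

Suppose they hold at the start of a block. By (22) and Hoeffding's inequality, the fraction of that block with $x_i\ne\xi_i^*$ is at most $q=3e^{-P^2/8}$. The empirical second-moment matrix of its columns is within $M^{-8}$ of the identity in operator norm. By Cauchy–Schwarz, the increments across the block satisfy

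$$
\Delta S^*\ge(1-2q)|I|,\qquad\|\Delta S'\|\le\big(M^{-8}+2\sqrt{2q}\big)|I| .
$$

For large $P$, this preserves both inequalities. Hence $m^*\ge1-2q-o(1)$. Since $P$ is arbitrary, $m^*\to1$. If $v_*<0$, the same argument gives $m^*\to-1$.

Proposition 9 determines whether the leader is pattern 1. If it is not, then $m^1\to0$, because whp all pairs of distinct patterns have overlap $o(1)$. ∎

## Appendix E. Parallel Decoding

Lemma 6 holds with $S$ and $\pi$ evaluated at the start of the current round. Take $N=BM^{60}$. After $N$, the delay is at most $nM^{-60}$, so (22) and the rest of Appendix D are unchanged. Also $\log(L/N)=(1+o(1))\log K$. To prove Theorem 5, it thus suffices to establish items 1–4 of Proposition 9 at this $N$.

The first round produces independent fair signs. The entries of $S_B/\sqrt B$ are then independent normalized sums of $B$ signs. Since $B$ exceeds every power of $M$, this vector can be coupled whp to within $M^{-10}$ of a standard Gaussian vector.

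For $M$ independent standard Gaussians, whp the largest absolute value is $(1+o(1))\sqrt{2\log M}$, and its relative gap to the next exceeds $1/\log^2M$. The moment and counting bounds of items 3 and 4 follow from Markov's and Chernoff's inequalities. So whp every vector within $M^{-0.6}$ of $v^0=S_B/\sqrt{BM}$ has the properties required of $v$.

The VC estimate of Section D.1 holds in each of the first $M^{60}$ rounds. From the third round on, (22) holds as before. In the second round, the rescaled logit differs from $y_i\cdot S_B$ by two terms:

- The sum $\sum_{j\le B}(\Gamma(\rho_{ij})-M\rho_{ij})x_j$ has second moment $O(B/M)$, because the signs $x_j$ are independent of each other and of the data.
- On the event of Proposition 1, the training error has absolute mean at most $BL^{-1/2+o(1)}=\sqrt B\,L^{-\eta/2+o(1)}$.

The thermal noise is of order $M$. By Markov's inequality, whp all but a fraction $M^{-0.65}$ of the second round satisfies $x_i=\operatorname{sign}(y_i\cdot S_B)$ whenever $|y_i\cdot S_B|>M^{-0.65}\sqrt{BM}$.

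Write $S=AX$, starting from $X=v^0$, and update $A$ once per round as in Section D.2. As long as $\|X-v^0\|\le M^{-0.6}$, the direction $u$ is $M^{-0.55}$-spread and $\|X\|_\infty\le M^{-0.45}$. Lemmas 7 and 8, with the argument for (23), show that each round adds

$$
B\big(a_0S/R+O(M^{-0.64})\big),\qquad a_0=c_0+o(1),
$$

to $S$. After round $j\ge2$, we therefore have $A=(c_0+o(1))(j-1)B$, and $X$ has moved by $O(M^{-0.64}/j)$ in that round. The total displacement over $M^{60}$ rounds is $O(M^{-0.64}\log M)<M^{-0.6}$. This closes the induction and gives $\|S_N\|=(c_0+o(1))N$. ∎
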